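# Online Cloud Resource Provisioning Under Cost Budget With an Unknown QoS Curve

Claude

*Autonomous unpublished manuscript*

***Abstract*—An enterprise that rents cloud resources at fluctuating prices may not know how resources translate into quality of service (QoS). If prices vary by a factor θ and marginal QoS by a factor c, the best known competitive ratio is c(1+ln θ). We ask how much of the factor c can be removed by learning from the QoS already delivered. We assume that QoS is a fixed, unknown function of the amount rented, that the current price is known, and that QoS is observed after each slot. Against an oblivious adversary, the optimal randomized ratio is Θ(1+ln(cθ)+√(cδ)·arcosh θ), where δ is the fraction of the budget that may be spent in one slot. For δ=1 and fixed θ>1, it is (1+o(1))√(c/2)·arcosh θ as c→∞. We also determine the optimal deterministic ratio up to constant factors for θ≥2. For concave curves, a deterministic algorithm achieves (1+o(1))ln(cθ) as cθ→∞, which is optimal even if the curve is known. Without either the fixed curve or the observations, c(1+ln θ) cannot be improved.**

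## I. Introduction

Spot markets let an enterprise buy computing capacity when it is cheap. With a finite budget and an unknown horizon, every purchase must be weighed against the chance of a better price later. The decision is harder when the benefit of a purchase is itself uncertain.

Liu, Chen, Liu, and Yang [1] formulate this task as the online resource provisioning problem ORP. Utilities may be non-concave, and the decision maker knows the current marginal utility only within a factor $c$. Their algorithms CRT and PARL(CRT) achieve the ratio $c(1+\ln\theta)$, against a lower bound of $1+\ln\theta$.

They motivate time-varying utilities by observing that QoS depends on the amount of resources, while the price of resources moves. This suggests that the hidden part of the utility is the same in every slot, so an enterprise could learn it by measuring its own QoS. CRT does not use such measurements. We ask what they are worth when every experiment must be paid for from the budget.

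Earlier methods treat different settings. One-way trading [2] has known linear utilities, and CR-Pursuit [3] handles known concave ones. For concave utilities with slopes in a range of ratio $c\theta$, the optimal ratio $1+\ln(c\theta)$ is attained in [4], [5], but each utility must be revealed before the decision. Adversarial bandits with knapsacks [6] learn from rewards, but compete with a fixed distribution over actions and allow an additive loss. The dynamic benchmark of [7] requires a piecewise-stationary environment. We compete with the offline optimum on every price sequence, with no additive loss. To our knowledge, this question has not been studied for an unknown curve.

Our main contributions are as follows. The budget is normalized to 1 and the per-slot cap is $\delta$.

- For $\delta=1$, the optimal randomized ratio is $\sqrt{(c-1)/2}\,\operatorname{arcosh}\theta$, up to an additive $O((1+\ln c)(1+\ln\theta))$ (Theorems 1 and 2).
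- For all parameters, the optimal randomized ratio is $\Theta(1+\ln(c\theta)+\sqrt{c\delta}\,\operatorname{arcosh}\theta)$. For $\theta\ge2$, the optimal deterministic ratio is $\Theta(\ln(c\theta)+c\ln\theta\cdot\min\{1,\delta\ln\theta\})$ (Theorems 3, 4, 6, and 7). Thus the cap, which does not appear in the ratios of [1], governs the cost of learning.
- For concave curves, we match the leading term of [4], [5] without seeing the utilities (Theorem 5).
- Both the fixed curve and the feedback are needed to beat $c(1+\ln\theta)$ (Theorem 6).

We use several established ideas: random reservation prices [2], random guesses of the optimum [6], adaptive thresholds [4], and optimism about untried actions [8]. A similar gap between linear deterministic and square-root randomized ratios occurs for improving bandits [9], whose lower bound also hides a reward from a reference run.

Section II gives the model. Sections III and IV treat $\delta=1$ and general $\delta$, respectively. Section V proves the remaining lower bounds, and Section VI concludes.

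## II. System Model and Problem Formulation

### A. System Model

*a) Cost and Cost Constraints:* In slot $t\in[T]$, the enterprise spends $x_t\in[0,\delta]$, where $0<\delta\le1$. Total spending is at most 1. One unit of money buys $p(t)$ units of resources. We call $p(t)$ the *rate* and $z_t=p(t)x_t$ the *amount* bought.

*b) Quality of Service:* Slot $t$ earns QoS $y_t=g(z_t)$, where $g$ is the *QoS curve*.

**Assumption 1.** The curve $g$ is the same in all slots. It is differentiable on $[0,\infty)$, with $g(0)=0$ and $1\le g'\le c$.

**Assumption 2.** All rates lie in an interval $[L,U]$ with $L>0$ and $U/L=\theta$.

The utilities $f_t(x)=g(p(t)x)$ satisfy $p(t)\le f_t'\le cp(t)$, so each input is an input of ORP. The *yield* of a purchase is its QoS divided by its cost. It lies in $[p(t),cp(t)]$.

*c) Information Revealing Manner:* The enterprise knows $c$, $\theta$, and $\delta$, but not $g$, $T$, $L$, or $U$. It sees $p(t)$ before choosing $x_t$, and $y_t$ afterwards.

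### B. Online Optimization Problem Formulation

We call the following problem ORP with an unknown curve:

$$\max\ \sum_{t=1}^T g(p(t)x_t)\quad\text{s.t.}\quad\sum_{t=1}^Tx_t\le1,\quad x_t\in[0,\delta].\tag{ORP-U}$$

The case $\delta=1$ is denoted by ORP-U\*. Let $Q^*$ be the offline optimum, attained by costs $x_t^*$ and amounts $z_t^*$.

**Definition 1.** An online algorithm is *$\pi$-competitive* if it obeys the constraints in every run and its expected QoS is at least $Q^*/\pi$ on every input fixed in advance.

We write $\ell=1+\ln\theta$ and $\tau=1-1/\theta$. Recall that $\operatorname{arcosh}\theta=\ln(\theta+\sqrt{\theta^2-1})\le\ell$. Comparing limits at $1$ and $\infty$ gives, for $\theta>1$,

$$\operatorname{arcosh}\theta=\Theta(\ell\sqrt\tau)=\Theta(\ln\theta/\sqrt\tau).\tag{1}$$

All hidden constants are absolute. Replacing $g(z)$ by $g(az)/a$ preserves Assumption 1, so rates may be rescaled freely.

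## III. Online Algorithm Design and Analysis for ORP-U\*

### A. Algorithmic Framework

Our randomized algorithms assign weights to feasible deterministic rules and follow one rule, drawn in proportion to its weight. If the total weight is $W$ and the weighted sum of QoS is always at least $Q^*/C$, the algorithm is $CW$-competitive. We define two rules for general $\delta$.

The rule Fill($\rho$) spends as much as allowed in every slot with $p(t)\ge\rho$. It either exhausts the budget or spends $\delta$ in all such slots. Hence it earns at least

$$\min\Big\{\rho,\ \sum_{t:\,p(t)\ge\rho}g(z_t^*)\Big\}.\tag{2}$$

The second rule learns. An amount $z$ is *$\phi$-plausible* in slot $t$ if it has never been bought, or if its observed QoS satisfies $g(z)\ge\phi z/p(t)$. Let $\delta_0=\min\{\delta,1/4\}$. The rule Largest Plausible Purchase (LPP) has a menu $Z$ of amounts, a minimum rate $r$, and a threshold $\phi$.

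**Algorithm 1: LPP($Z,r,\phi$)**

1. Skip slot $t$ if $p(t)<r$.
2. Otherwise select the largest $\phi$-plausible $z\in Z$ with $z\le\delta_0p(t)$, skipping the slot if there is none.
3. Buy $z$ if the remaining budget suffices. Otherwise stop permanently.

**Lemma 1.** *Suppose $\sum_{z\in Z}\min\{\delta_0,z/r\}\le1/4$. Let $\mathcal T$ be a set of slots, each having $p(t)\ge r$ and an amount $z_t^\circ\in Z$ with $z_t^\circ\le\delta_0p(t)$ and $g(z_t^\circ)\ge\phi z_t^\circ/p(t)$. Then LPP earns at least $\min\{\phi/2,\sum_{t\in\mathcal T}g(z_t^\circ)\}$.*

*Proof.* Each $z_t^\circ$ is plausible in its slot. If LPP never stops, it therefore buys at least $z_t^\circ$ in each $t\in\mathcal T$.

If it stops, it has spent more than $3/4$. First purchases of menu amounts cost at most $1/4$ in total. So more than $1/2$ went to repeated purchases, whose yield is at least $\phi$. □

### B. Online Algorithm Design for ORP-U\*

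Let $\delta=1$. Rescale so that $p(1)=1$, and put $P=\max_tp(t)\in[1,\theta]$. Define

$$\alpha=\sqrt{(c-1)/2},\qquad S(\rho)=\sqrt{\rho^2-1}.$$

On $[1,\theta]$, let $\mu_0$ consist of a unit atom at 1 and the density $1/\rho$. Let $\mu_1$ have density $\alpha/S(\rho)$. Their masses are $\ell$ and $\alpha\operatorname{arcosh}\theta$.

**Algorithm 2: Randomized provisioning for ORP-U\***

1. Weight the rules Fill($\rho$) by the measure $25\mu_0+\mu_1$.
2. For all powers of two $r\in(1/(2\theta),\theta]$ and $\phi\in[r,cr]$, give weight 16 to LPP($Z_r,r,\phi$), where $Z_r=\{r2^{-i}:i\ge3\}$.
3. Draw one rule and follow it.

For $\rho\le P$, Fill($\rho$) earns at least $g(\rho)$. The next lemma shows that these rules compete with any single purchase.

**Lemma 2.** *We have $\int_{[1,P]}g\,d(\mu_0+\mu_1)\ge g(P)$ and $\int_{[1,P]}g\,d\mu_0\ge g(P/2)\ln2$.*

*Proof.* The second claim follows from the atom if $P\le2$, and from the interval $[P/2,P]$ otherwise.

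The first claim is immediate for $P=1$, so let $P>1$. Write
$$g(P)=g(1)+(P-1)+2\alpha^2u,\qquad 0\le u\le P-1.$$
Since $g(\rho)\ge\rho$, the measure $\mu_0$ contributes at least $g(1)+P-1$. Since $g'\le c$, we also have $g(\rho)\ge\rho+2\alpha^2(\rho-P+u)^+$ on $[1,P]$. The density of $\mu_1$ there is at least $\alpha/S(P)$, so

$$\int_1^Pg\,d\mu_1\ge\alpha S(P)+\frac{\alpha^3u^2}{S(P)}\ge2\alpha^2u.\qquad\square$$

**Theorem 1.** *For ORP-U\*, Algorithm 2 has competitive ratio at most $\alpha\operatorname{arcosh}\theta+O(\ell(1+\ln c))$.*

*Proof.* The total weight satisfies this bound, so it suffices to show that the weighted QoS is at least $Q^*$.

At most one optimal purchase costs more than $1/2$, and it earns at most $g(P)$. Fewer than 16 have cost in $(1/16,1/2]$, and each earns at most $g(P/2)$. Since $24\ln2>16$, Lemma 2 shows that the Fill rules cover both groups.

Suppose the remaining optimal purchases earn $Q_s>0$. Take a power of two $\phi\in(Q_s/8,Q_s/4]$. Purchases with yield below $2\phi$ earn at most $2\phi\le Q_s/2$ in total. Call the other remaining purchases *good*.

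Assign each good purchase to the power of two $r$ with $r\le p(t)<2r$. Then $\phi<cr$ and $z_t^*<r/8$. Round $z_t^*$ up to $z_t^\circ\in Z_r$. This at most doubles the cost, so the rounded purchase has yield at least $\max\{r,\phi\}$.

By Lemma 1, the rules LPP($Z_r,r,\max\{r,\phi\}$) together earn at least $\min\{\phi/2,Q_s/2\}\ge Q_s/16$. Each has weight 16. □

### C. A Matching Lower Bound

**Theorem 2.** *Every randomized algorithm for ORP-U\* has competitive ratio at least $\alpha\operatorname{arcosh}\theta-3\ell$, even if the curve is known to be convex.*

*Proof.* We may assume $\theta>1$ and $\alpha>3$. Following Yao [10], we bound deterministic algorithms on a random input. Define

$$V(r)=r-\frac{\theta S(r)}{S(\theta)},\qquad \nu(r)=-V'(r)=\frac{\theta r}{S(\theta)S(r)}-1.$$

Since $V(1)=1$ and $V(\theta)=0$, the positive decreasing function $\nu$ is a probability density on $(1,\theta]$. Direct substitution gives

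$$rV(r)+S(r)^2\nu(r)=1.\tag{3}$$

Draw $P$ from $\nu$, and let $a\ge1$ solve $a+S(a)/\alpha=P$. The rates are the points $\theta^{i/n}\le P$, $i\ge0$, in increasing order. The curve is $g(z)=z+2\alpha^2(z-a)^+$. Its corner can be smoothed from below, leaving it unchanged on $[0,a]$. This preserves the online bounds below and changes $Q^*$ arbitrarily little.

*Offline QoS.* As $n\to\infty$, spending everything in the last slot earns $P+2\alpha S(a)-o(1)$. Expanding $P^2-1$ shows that $S(P)\le S(a)+a/\alpha$. Hence $Q^*\ge2\alpha S(P)-P-o(1)$. Moreover,

$$\mathbb E\,S(P)=\int_1^\theta\Big(\frac{\theta r}{S(\theta)}-S(r)\Big)dr=\tfrac12\operatorname{arcosh}\theta,$$

and (3) gives $\mathbb EP=1+\int_1^\theta V\le\ell$. Therefore $\mathbb EQ^*\ge\alpha\operatorname{arcosh}\theta-\ell-o(1)$.

*Online QoS.* Let $x_t$ be the decisions in a reference run on the whole rate grid with the curve $g(z)=z$. The actual run makes the same decisions up to and including its first purchase of an amount above $a$.

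Put $\eta=1/(\alpha+1)$. Since $a\ge(1-\eta)P$, such a purchase costs more than $1-\eta>1/2$. If the reference run never spends this much in one slot, the expected QoS is $\sum_tx_tp(t)V(p(t))\le1$.

Otherwise it does so exactly once, at some rate $\rho$. The expected QoS then has three parts.

- The linear part of the purchases shared with the reference run contributes at most $\sum_tx_tp(t)V(p(t))\le\rho V(\rho)+\eta$.
- The nonlinear part arises only if $a<\rho\le P$. It is then at most $2\alpha^2(\rho-a)\le2\alpha^2(\rho+S(\rho)/\alpha-P)$. Since $\nu$ decreases, its expectation is at most $\nu(\rho)S(\rho)^2=1-\rho V(\rho)$, or zero if $\rho=1$.
- After a purchase above $a$, the remaining budget buys at most $\eta P\le a/\alpha$. It stays on the linear piece and earns at most $\rho/\alpha$. The expected contribution is at most $\rho V(\rho)/\alpha\le1/\alpha$.

The sum is at most $1+2/\alpha$. Thus $\pi\ge(\alpha\operatorname{arcosh}\theta-\ell)/(1+2/\alpha)$, which implies the claim because $\operatorname{arcosh}\theta\le\ell$. □

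## IV. Algorithm Design for General ORP-U

After the first slot, all rates are known to lie in $[p(1)/\theta,\theta p(1)]$. In Sections IV-A and IV-B, replacing $\theta$ by $\theta^2$ changes the bounds only by constant factors. There we may therefore assume that rates lie in $[1,\theta]$.

### A. Randomized Algorithm

A smaller cap allows more experiments per run. We build a fine menu and split it into groups that one run can afford to test. Let $\kappa=\max\{1,\sqrt{c\delta\tau}\}$. For each integer $j\ge0$ with $\kappa2^j\le c\theta$, define the parameters of *level $j$* by

$$\lambda=\kappa2^j,\quad r=\max\{1,\lambda/c\},\quad \bar r=\min\{2^j,\theta\},\quad w=\frac{\lambda\delta}{4c}.$$

The menu of the level is the union of

$$G=\{\delta r2^{-i}:i\ge3\},\qquad F=\{\delta r/4,\delta r/2,\delta r\}\cup\{\delta r+iw:i\ge1,\ \delta r+iw\le\delta\bar r\}.$$

**Algorithm 3: Randomized provisioning for ORP-U**

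Include the following rules for every level, then draw one rule and follow it.

1. If $2^j\le\theta$, give weight $\kappa$ to Fill($2^j$).
2. Split $F$ into as few groups as possible, each with at most $\lfloor1/(4\delta_0)\rfloor$ amounts. Give weight 1 to LPP($Z,r,\lambda/2$) for each group $Z$ and for $Z=G$.
3. If $\delta>1/4$, give weight 1 to Once($z$) for each $z\in F$. This rule buys $z$ in the first slot with $z\le\delta p(t)$, and buys nothing else.

**Theorem 3.** *Algorithm 3 is $O(1+\ln(c\theta)+\sqrt{c\delta}\,\operatorname{arcosh}\theta)$-competitive for ORP-U.*

*Proof.* We first bound the total weight. Since $\bar r-1\le\tau\bar r$,

$$\delta|F|\le3+4c\delta\tau\bar r/\lambda\le3+4\kappa\min\{1,\theta2^{-j}\}.$$

Steps 2 and 3 contribute at most $2+12\delta|F|$ rules per level. Summing over levels gives

$$W\le38(1+\log_2(c\theta))+49\kappa(3+\log_2\theta).$$

By (1), it suffices to show that the weighted QoS is at least $Q^*/64$.

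If $Q^*<4\kappa$, then (2) shows that Fill(1) contributes at least $\kappa\min\{1,Q^*\}\ge Q^*/4$. Otherwise take the level with $4\lambda\le Q^*<8\lambda$, which exists because $Q^*\le c\theta$. If the optimum earns at least $\lambda$ at rates $p(t)\ge2^j$, then Fill($2^j$) contributes at least $\lambda$, and we are done.

In the remaining case, call a slot *good* if $p(t)<2^j$ and its optimal purchase has yield at least $\lambda$. Purchases of lower yield earn at most $\lambda$, so good slots earn at least $2\lambda$. Each has $r\le p(t)\le\bar r$. We claim that each has a menu amount $z_t^\circ$ with

$$z_t^\circ\le\delta p(t),\qquad g(z_t^\circ)\ge\tfrac12g(z_t^*),\qquad g(z_t^\circ)\ge\frac{\lambda z_t^\circ}{2p(t)}.\tag{4}$$

If the menu meets $[z_t^*,\delta p(t)]$, take its smallest point there. Consecutive menu points differ by a factor of at most two, so (4) holds.

Otherwise $z_t^*>\delta r$, and we take the largest menu point below $z_t^*$. It satisfies $z_t^\circ>\delta p(t)-w\ge\frac34\delta p(t)$. Hence $g(z_t^*)\ge\frac34\lambda\delta=3cw$, while rounding loses at most $cw$. Again (4) holds.

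If some good slot has $z_t^\circ>\delta_0p(t)$, then $\delta>1/4$ and $z_t^\circ\in F$. By (4), Once($z_t^\circ$) earns at least $\lambda/8$. Otherwise apply Lemma 1 to $G$ and to every group, all of which satisfy its hypothesis. These rules together earn at least $\min\{\lambda/4,\lambda\}$. In both cases the weighted QoS is at least $\lambda/8>Q^*/64$. □

**Remark.** Theorems 1 and 3 tolerate a curve that is only approximately fixed. Suppose amount $z$ earns some value in $[g(z),\beta g(z)]$ in each slot, and LPP uses the first value observed. The amounts $z_t^\circ$ remain plausible, and repeated purchases have yield at least $\phi/\beta$. The optimum grows by a factor of at most $\beta$. Both ratios therefore grow by a factor of at most $\beta^2$.

### B. Deterministic Algorithm

We use the following special case of [5, Theorem 5]. For known linear utilities $p(t)x$ with $p(t)\in[1,\theta]$ and cap $\delta$, a deterministic online algorithm produces feasible decisions $\tilde x_t$ with

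$$\sum_tp(t)\tilde x_t\ge\frac1\ell\sum_tp(t)x_t\quad\text{for every feasible }x.\tag{5}$$

Let $\theta\ge2$. If $\delta\ln\theta>1/32$, we follow $\tilde x_t$, which is $c\ell$-competitive. Otherwise $\delta<1/22$, and we set

$$n=\lfloor1/(4\delta)\rfloor,\qquad \epsilon=\frac{\ln\theta}{n}\le8\delta\ln\theta,\qquad K=4(3+\log_2(c\theta)).$$

The menu is $Z=\{\delta2^{-i}:i\ge0\}\cup\{\delta e^{i\epsilon}:1\le i\le n\}$. Let $A_t=y_1+\dots+y_t$. In slot $t$, find the largest $KA_{t-1}$-plausible $z\in Z$ with $z\le\delta p(t)$, and spend $\max\{z/p(t),\tilde x_t/4\}$.

**Theorem 4.** *For $\theta\ge2$, this algorithm is feasible and $O(\ln(c\theta)+c\ln\theta\cdot\min\{1,\delta\ln\theta\})$-competitive for ORP-U.*

*Proof.* Only the case $\delta\ln\theta\le1/32$ remains. Slots that spend $\tilde x_t/4$ cost at most $1/4$ in total. First purchases of menu amounts cost at most $2\delta+n\delta<1/2$.

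Every other purchase is a repeat, so $A_{t-1}\ge y_t\ge KA_{t-1}x_t$. It follows that

$$Kx_t\le1,\qquad A_t\ge2^{Kx_t}A_{t-1},\qquad A_{t-1}\le c\theta/K.$$

Repeats that end with $A_t\le1/K$ cost at most $1/K$ in total, since yields are at least 1. Among the other repeats, the first and last cost at most $2/K$ together. Those between them cost at most $\log_2(c\theta)/K$. All repeats thus cost at most $1/4$, proving feasibility.

By the selection rule, every $z\in Z$ with $z\le\delta p(t)$ satisfies $g(z)\le y_t+KA_Tz/p(t)$. Round $z_t^*>0$ up to the menu if $z_t^*\le\delta$, and down otherwise. This at most doubles its cost and loses at most $c\epsilon z_t^*$ in QoS. Hence

$$g(z_t^*)\le y_t+2KA_Tx_t^*+c\epsilon z_t^*.$$

By (5), $\sum_tz_t^*\le4\ell A_T$. Summing gives $Q^*\le(1+2K+4c\epsilon\ell)A_T$. □

### C. Concave QoS Curves

We return to an unknown interval $[L,U]$. For concave $g$, the average slope $s(z)=g(z)/z$ is nonincreasing. One observation therefore bounds the yield of all larger amounts. Set

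$$\Lambda=3+\ln(c\theta),\quad\gamma=\frac1{\sqrt{3\Lambda}},\quad K=(1+3\gamma)\Lambda,\quad d=\min\{\delta,1/K\}.$$

Let $\sigma_t$ be the minimum of $c$ and all average slopes observed through slot $t$. Put $B_t=A_t/\sigma_t$ and $\phi_t=KA_{t-1}$.

**Algorithm 4: Provisioning with a concave curve**

1. If $cp(t)<\phi_t$, set $\hat x_t=0$. Otherwise let $\hat x_t$ be the minimum of $d$ and the values $z_i/p(t)$ over earlier purchases $z_i>0$ with $p(t)s(z_i)<\phi_t$.
2. If $\delta>1/K$, set $\bar x_t=(1/K-B_{t-1}/p(t))^+$. Otherwise set $\bar x_t=0$.
3. Spend $x_t=\max\{\gamma\hat x_t,\bar x_t\}$.

Step 2 adapts the tracking rule of [1], [3] to the observed slopes.

**Theorem 5.** *If $g$ is concave, Algorithm 4 is feasible and $(\Lambda+2\sqrt{3\Lambda})$-competitive for every $\delta$.*

*Proof.* Note that $x_t\le d$ and $B_t\ge B_{t-1}+z_t$. In particular, $B_t\ge p(t)/K$ whenever $\delta>1/K$.

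*Competitive ratio.* We show that $g(z_t^*)\le y_t/\gamma+KA_Tx_t^*$ in each slot.

- If $x_t^*\le\hat x_t$, concavity gives $g(z_t^*)\le y_t/\gamma$.
- If $\hat x_t<x_t^*\le d$, Step 1 shows that the optimal purchase has yield below $\phi_t\le KA_T$.
- If $x_t^*>d$, then $\delta>d=1/K$. Let $P=\max_ip(i)$. All amounts bought are at most $P/K$, so $g(P/K)\le\sigma_TP/K\le A_T$. By concavity, $g(z_t^*)\le Kx_t^*g(P/K)\le KA_Tx_t^*$.

Summing gives the ratio $K+1/\gamma=\Lambda+2\sqrt{3\Lambda}$.

*Feasibility.* Slots ending with $B_t\le L/K$ cost at most $1/K$ in total. Of the other slots with positive spending, set aside the first and last, at a cost of at most $2/K$. Positive spending requires $B_{t-1}\le cU/K$. Over the slots that remain, therefore,

$$\sum\ln(B_t/B_{t-1})\le\ln(c\theta).$$

If $x_t=\bar x_t$, then $Kx_t=1-KB_{t-1}/p(t)\le\ln(B_t/B_{t-1})$.

Otherwise $Kx_t\le\gamma$. Put $q_t=\min\{1,p(t)s(z_t)/\phi_t\}$. Then $B_t/B_{t-1}\ge A_t/A_{t-1}\ge1+Kq_tx_t$, and so

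$$Kq_tx_t\le(1+\gamma)\ln(B_t/B_{t-1}).$$

It remains to bound $\sum(1-q_t)x_t$ over slots with $q_t<1$. In such a slot, Step 1 implies that every earlier positive amount $z_i<z_t/\gamma$ has $s(z_i)\ge\phi_t/p(t)>s(z_t)$. Consequently,

$$z_i<z_t\quad\text{and}\quad q_t\ge s(z_t)/s(z_i)\ge z_i/z_t.\tag{6}$$

Group these slots by the integer $j\ge0$ with $Kz_t/(\gamma U)\in(e^{-j-1},e^{-j}]$. Since $\gamma\le1/3<1/e$, (6) applies to consecutive members of a group and gives $1-q_t\le\ln(z_t/z_i)$. These terms telescope to at most 1, and the first member contributes at most 1.

Each member of group $j$ costs at most $(\gamma/K)\min\{1,\theta e^{-j}\}$. Summing over $j$ gives $K\sum(1-q_t)x_t\le2\gamma(3+\ln\theta)$. Altogether,

$$K\sum_tx_t\le3+(1+\gamma)\ln(c\theta)+2\gamma(3+\ln\theta)\le K.\qquad\square$$

## V. Performance Limits

### A. The Role of Information

We begin with the standard inequality behind one-way trading lower bounds [2], [3].

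**Lemma 3.** *Let $1=v_0\le\dots\le v_N$, and let $m_i\ge0$ sum to at most 1. If $\sum_{i\le k}v_im_i\ge\beta v_k$ for all $k$, then $\beta\big(1+\sum_{k=1}^N(1-v_{k-1}/v_k)\big)\le1$.*

*Proof.* Multiply the $k$th inequality by $1/v_k-1/v_{k+1}$, with $1/v_{N+1}=0$, and add. □

**Theorem 6.** *For every $\delta$, the competitive ratio of any randomized algorithm is at least*

*(a) $1+\ln(c\theta)$, even if the curve is concave and announced in advance;*

*(b) $c\ell$ if $y_t$ is not observed, even if the curve is fixed and concave;*

*(c) $c\ell$ if the hidden curve may change between slots, even if $y_t$ is observed.*

*Proof.* Each input consists of blocks of slots and may end after any block. Let $m_i$ be the expected spending in block $i$. Fix $n$ and $\eta>0$. In each part, we apply Lemma 3 and let $\eta\to0$, then $n\to\infty$.

We use the concave function $\psi_a(z)=a(1-e^{-z/a})\le\min\{z,a\}$. Its slope lies in $(0,1]$, and $\psi_a(z)/z\to1$ as $z\to0$.

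(a) For $0\le i\le n$, put $v_i=c^{i/n}$ and $v_{n+i}=c\theta^{i/n}$. Let

$$g(z)=z+\sum_{i=1}^n(v_i-v_{i-1})\psi_{a_i}(z).$$

Choose $T_0,a_1,T_1,\dots,a_n,T_n$ in this order, with integers $T_i\ge1/\delta$. Take $a_i$ so small that $a_i\sum_{j<i}T_j\le\eta/c$. Take $T_i$ so large that $\psi_{a_j}(z)\ge(1-\eta)z$ for all $j\le i$ and $z\le\theta/T_i$.

Block $i\le n$ has $T_i$ slots of rate 1. For $i\ge1$, block $n+i$ has $T_n$ slots of rate $\theta^{i/n}$. Spreading the budget evenly over block $k$ earns at least $(1-\eta)v_k$. By the choice of the $a_i$, the algorithm earns at most $\sum_{i\le k}v_im_i+\eta$ through block $k$. Use $\beta=(1-\eta)/\pi-\eta$.

(b) Block $k$ has rate $v_k=\theta^{k/n}$. Given the earlier blocks, imagine that block $k$ continues forever. The amounts bought do not depend on the curve and sum to at most $\theta$. By dominated convergence, some $a>0$ satisfies $\mathbb E\sum_t\min\{z_t,a\}\le\eta/c$.

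Now make block $k$ finite but long enough that $Q^*\ge(1-\eta)cv_k$ for the curve $z+(c-1)\psi_a(z)$. On that curve the algorithm earns at most $\sum_{i\le k}v_im_i+\eta$. Use $\beta=(1-\eta)c/\pi-\eta$.

(c) Use the rates of (b). Independently in each slot, let the curve be $cz$ with probability $\eta/c$, and $z$ otherwise. The expected online QoS is at most $(1+\eta)\sum_{i\le k}v_im_i$. For sufficiently long blocks, $\mathbb EQ^*\ge(1-\eta)cv_k$. Use $\beta=(1-\eta)c/((1+\eta)\pi)$. □

### B. The Cost of Learning a Non-Concave Curve

**Theorem 7.** *Let $c\ge2$ and $\theta>1$. Every randomized algorithm for ORP-U has competitive ratio $\Omega(\sqrt{c\delta}\,\operatorname{arcosh}\theta)$. Every deterministic algorithm has competitive ratio $\Omega(c\ln\theta\cdot\min\{1,\delta\ln\theta\})$.*

*Proof.* Fix an integer $n\ge\ln\theta$, and put

$$\epsilon=\frac{\ln\theta}{n},\qquad r_i=e^{i\epsilon},\qquad b=\tfrac12(c-1)(1-e^{-\epsilon})\ge\tfrac14(c-1)\epsilon.$$

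Block $i\in[n]$ has $\lfloor1/\delta\rfloor$ slots of rate $r_i$. Input $I_k$ consists of the first $k$ blocks with the curve $z+h_k(z)$. Here $h_k$ is differentiable with slope in $[0,c-1]$, vanishes up to $\delta r_{k-1}$, and equals $b\delta r_k$ from $\delta r_k$ onward. Spending $\delta$ throughout block $k$ gives $Q^*\ge(1+b)r_k/2$.

Fix the algorithm's random choices. Consider a reference run on all blocks with $g(z)=z$, and let it spend $m_i$ in block $i$. Call block $i$ *probed* if this run buys an amount above $\delta r_{i-1}$ there. Such a purchase costs more than $\delta/e$, so at most $e/\delta$ blocks are probed.

On $I_k$, the algorithm follows the reference run before block $k$, and also within block $k$ if it is unprobed. The yield in block $k$ never exceeds $(1+eb)r_k$. So the online QoS divided by $r_k$ is at most

$$D_k+e(1+b)\mathbf 1[k\text{ is probed}],\qquad D_k=\sum_{i\le k}m_ie^{-(k-i)\epsilon}.\tag{7}$$

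Also, $\sum_kD_k\le\tau/(1-e^{-\epsilon})\le2\tau/\epsilon$.

For a randomized algorithm, sum (7) over $k$ and take expectations:

$$\frac{n(1+b)}{2\pi}\le\frac{2\tau}\epsilon+\frac{e^2(1+b)}\delta.$$

With $X=\ln\theta\sqrt{(c-1)\delta/\tau}$, this gives $1/\pi\le16n\delta/X^2+15/(n\delta)$. If $X\ge1$, choose $n=\lceil X/\delta\rceil\ge\ln\theta$ to obtain $\pi\ge X/47$. For $X<1$ the same inequality is trivial. The first claim follows from (1).

For a deterministic algorithm, choose $n=\lceil\max\{6/\delta,\ln\theta\}\rceil$. At least $n/2$ blocks are unprobed. Summing (7) over them gives $nb/(4\pi)\le2/\epsilon$, and hence $\pi\ge(c-1)\epsilon\ln\theta/32$. Finally, $\epsilon\ge\min\{1,\delta\ln\theta\}/12$. □

For $c<2$ or $\theta=1$, Theorem 6(a) alone matches the upper bounds. Thus Theorems 3 and 4 are optimal up to constant factors throughout their stated ranges. Theorem 5 has the optimal leading term as $c\theta\to\infty$.

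## VI. Conclusion

We determined the value of observing delivered QoS when the QoS curve is fixed but unknown. The factor $c$ in the ratio $c(1+\ln\theta)$ falls to order $\sqrt c$ with randomization. The dependence on $c$ becomes logarithmic when the curve is concave or, with randomization, when $\delta\le1/c$. Without a per-slot cap, the leading term for fixed $\theta>1$ is exactly $\sqrt{c/2}\,\operatorname{arcosh}\theta$.

These are worst-case results, and we have not evaluated the algorithms on traces. The remaining constants are not optimized, so CRT keeps the better guarantee for small $c$. The leading constant for non-concave curves with $\delta<1$ remains open.
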